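# A short proof for the Stackelberg production game: What if the follower moves first?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Stackelberg production game, a leader spreads resources over production facilities and a follower then destroys as much of the output as he can. Schlicher, Musegaas and Blok (2020) proved that the leader has an optimal seried-balanced strategy and that a linear time algorithm finds one. We give a short, self-contained proof of this theorem. A single attack, which cuts the highest production rates down to a common level, bounds the payoff of all production strategies at once. A seried-balanced strategy attains this bound, and the algorithm's stopping test is a comparison with the same level.

## 1 Introduction

A producer who expects to be attacked faces a trade-off. Using only the best facility gives the largest output, but it also offers the opponent a single target. Schlicher, Musegaas and Blok (2020) model this trade-off as a Stackelberg game. Their main result, Theorem 2 together with Lemma 6 in their paper, is that a linear time algorithm finds an optimal production strategy, and that this strategy is *seried-balanced*. That is, it uses the facilities with the highest production rates and makes them equally attractive to attack.

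Their proof first determines the follower's best reply to an arbitrary strategy. It then narrows down the leader's strategies in three rounds: to balanced and semi-balanced ones, to balanced ones, and to seried-balanced ones. Finally, it compares the remaining candidates. This takes six lemmas and several case distinctions. The game also appears in the journal article of Musegaas, Schlicher and Blok (2022). We have not examined the proofs there, so our comparisons refer to the 2020 version.

In this paper, we ask what the follower would do if he had to move first. He would lower the best remaining production rate as far as his budget allows, say to $\lambda$. The theorem then follows from three short computations:

- against this attack, no strategy earns more than $\lambda$ per resource;
- balancing over the facilities with rate above $\lambda$ earns at least $\lambda$ per resource against every attack;
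- the algorithm accepts a facility exactly when its rate is above $\lambda$.

The proof needs no description of best replies, no improvement steps and no comparison of candidates. It does not use the minimax theorem or linear programming duality either.

Two lines of earlier work are close to ours. The first concerns sequential security games, where a defender lowers the values of the most attractive targets to a common level. See Powell (2009), Golany et al. (2009) and, in particular, the ORIGAMI algorithm of Kiekintveld et al. (2009). We borrow this idea, with our follower in the role of their defender. The second line solves zero-sum search and security games by equalizing strategies (Gal and Casas, 2014; Emadi and Bhattacharya, 2020; Bahamondes and Dahan, 2023). The last two papers give both players several resources, and their solutions distinguish several regimes. Thus neither levelling nor certifying optimality by a saddle point is new. Our contribution is to show that these ideas replace the entire reduction argument for the production game, and that one further identity verifies the algorithm.

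Section 2 recalls the game. Section 3 constructs the attack, and Section 4 derives the leader's strategy and the algorithm from it. Section 5 concludes. The proofs of the two lemmas and the theorem are in the appendix.

## 2 The Stackelberg production game

Let $N=\{1,\dots,n\}$ be the set of facilities. Facility $i$ has a *production rate* $p_i>0$ and a *destruction quantity* $a_i>0$. As in Schlicher et al. (2020), the facilities are indexed so that
$$p_1\ge p_2\ge\dots\ge p_n .$$
Ties are allowed. The leader has $R_l>0$ resources. The follower has $R_f$ destructive resources, where $0<R_f<\sum_{i\in N}a_i$. Their strategy sets are
$$\mathscr X=\Big\{x\in\mathbb R^n_{\ge0}\ \Big|\ \sum_{i\in N}x_i\le R_l\Big\},\qquad 
\mathscr Y=\Big\{y\in\mathbb R^n_{\ge0}\ \Big|\ \sum_{i\in N}y_i\le R_f,\ y_i\le a_i\text{ for all }i\in N\Big\}.$$
The *total production after destruction* is
$$\mathscr P(x,y)=\sum_{i\in N}p_ix_i\Big(1-\frac{y_i}{a_i}\Big).$$
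A strategy of the leader is *optimal* if it maximizes $\mathscr P(x)=\min_{y\in\mathscr Y}\mathscr P(x,y)$ over $\mathscr X$.

**Definition 1.** Let $S\subseteq N$ be nonempty. The *balanced strategy on $S$* spends all resources on $S$ and makes the ratios $p_ix_i/a_i$ equal there. Explicitly,
$$x_i=\begin{cases}c\,a_i/p_i&\text{if }i\in S,\\[2pt] 0&\text{otherwise,}\end{cases}\qquad\text{where } c=\frac{R_l}{\sum_{j\in S}a_j/p_j}.$$
It is *seried-balanced* if $S=\{1,\dots,k\}$ for some $k$.

## 3 A levelling strategy for the follower

In this section, we construct the only attack that the proof needs.

An attack $y$ leaves facility $i$ with the rate $p_i(1-y_i/a_i)$. Bringing every rate down to at most $t\ge 0$ therefore costs
$$D(t)=\sum_{i\in N}a_i\max\Big\{1-\frac{t}{p_i},\,0\Big\}.$$
On $[0,p_1]$ the function $D$ is continuous and strictly decreasing, from $D(0)=\sum_{i\in N}a_i>R_f$ to $D(p_1)=0<R_f$. Hence there is a unique $\lambda\in(0,p_1)$ with $D(\lambda)=R_f$, and for all $i\in N$,
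$$p_i>\lambda\iff D(p_i)<R_f. \tag{1}$$
We define the *levelling strategy* $y^*$ and its set of targets $S^*$ by
$$y^*_i=a_i\max\Big\{1-\frac{\lambda}{p_i},\,0\Big\},\qquad S^*=\{i\in N\mid p_i>\lambda\}.$$
Since $p_1>\lambda$ and the rates are ordered, $S^*=\{1,\dots,k\}$ for some $k\ge1$.

**Lemma 1.** *We have $y^*\in\mathscr Y$, and $\mathscr P(x,y^*)\le\lambda R_l$ for all $x\in\mathscr X$. Equality holds if $x$ spends all $R_l$ resources on $S^*$.*

We illustrate the construction on the running example of Schlicher et al. (2020).

**Example 1.** Let $R_l=5$ and $R_f=7/4$, with the following facilities.

| Facility $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $p_i$ | 12 | 8 | 5 | 2 | 1 |
| $a_i$ | 9/10 | 1 | 1/4 | 1 | 3/4 |
| $D(p_i)$ | 0 | 3/10 | 9/10 | 33/20 | 12/5 |

By (1), $S^*=\{1,2,3,4\}$. On $[1,2]$ we have $D(t)=\frac{63}{20}-\frac34t$, so $\lambda=\frac{28}{15}$ and $y^*=(\frac{19}{25},\frac{23}{30},\frac{47}{300},\frac1{15},0)$. This attack holds every production strategy to at most $\lambda R_l=\frac{28}{3}$. $\triangle$

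## 4 Optimal strategy for the leader

In this section, we first show that the leader can attain the bound of Lemma 1. We then show that the algorithm computes a strategy that does so.

### 4.1 Attaining the bound with a seried-balanced strategy

Let $x^*$ be the balanced strategy on $S^*$. It is seried-balanced because $S^*=\{1,\dots,k\}$. Against $x^*$, each destructive resource spent on $S^*$ does the same damage, and $y^*$ already spends the whole budget there. So observing $x^*$ does not help the follower.

**Lemma 2.** *For all $y\in\mathscr Y$, we have $\mathscr P(x^*,y)\ge\lambda R_l$.*

### 4.2 Algorithm for finding this strategy

The following is Algorithm 1 of Schlicher et al. (2020), written with running sums $A=\sum_{j<i}a_j$ and $B=\sum_{j<i}a_j/p_j$. The quantity $\max\{(A-R_f)/B,0\}$ is what they call the *composed net production rate* of $\{1,\dots,i-1\}$.

> **Algorithm 1.**
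>
> 1. Set $A:=a_1$, $B:=a_1/p_1$ and $i:=2$.
> 2. While $i\le n$ and $p_i>\max\{(A-R_f)/B,\,0\}$, set $A:=A+a_i$, $B:=B+a_i/p_i$ and $i:=i+1$.
> 3. Return $x$ with $x_j=\dfrac{a_jR_l}{p_jB}$ for $j<i$ and $x_j=0$ for $j\ge i$.

The test in step 2 is a rearrangement of $D(p_i)<R_f$. This gives the main theorem.

**Theorem 1** (Schlicher, Musegaas and Blok). *Algorithm 1 runs in linear time and returns a seried-balanced strategy that is optimal for the leader. This strategy is $x^*$, and $\mathscr P(x^*)=\lambda R_l$.*

Solving $D(\lambda)=R_f$ gives
$$\lambda=\frac{\sum_{i\in S^*}a_i-R_f}{\sum_{i\in S^*}a_i/p_i}.$$
So $\lambda$ is the composed net production rate of $S^*$, which recovers the original formula for the optimal value.

**Example 2.** In Example 1, the algorithm starts with facility 1 and accepts facilities 2, 3 and 4, for which $D(p_i)<\frac74$. It stops at facility 5 with $B=\frac34$ and returns $x^*=(\frac12,\frac56,\frac13,\frac{10}3,0)$. For every $y\in\mathscr Y$,
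$$\mathscr P(x^*,y)=\tfrac{20}{3}\big(\tfrac{63}{20}-y_1-y_2-y_3-y_4\big)\ge\tfrac{20}{3}\big(\tfrac{63}{20}-\tfrac74\big)=\tfrac{28}{3},$$
which matches the upper bound. $\triangle$

## 5 Conclusions

We reproved the main theorem on the Stackelberg production game from the single equation $D(\lambda)=R_f$. The proof also explains the two properties of the optimal strategy. It is seried because the follower can cut every rate to at most $\lambda$, so that a facility is worth using when its own rate exceeds this level. It is balanced because this leaves the follower no better attack. Moreover, $(x^*,y^*)$ is a saddle point, so the value of the game does not depend on who moves first.

Schlicher et al. (2020) propose extensions with production capacities and with nonlinear production. Letting the follower move first may be a useful starting point for these models as well.

## References

Bahamondes, B., & Dahan, M. (2023). Hide-and-seek game with capacitated locations and imperfect detection. arXiv:2301.11541.

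Emadi, H., & Bhattacharya, S. (2020). On the characterization of saddle point equilibrium for security games with additive utility. arXiv:2007.14478.

Gal, S., & Casas, J. (2014). Succession of hide–seek and pursuit–evasion at heterogeneous locations. *Journal of the Royal Society Interface, 11*(94), 20140062.

Golany, B., Kaplan, E. H., Marmur, A., & Rothblum, U. G. (2009). Nature plays with dice – terrorists do not: Allocating resources to counter strategic versus probabilistic risks. *European Journal of Operational Research, 192*(1), 198–208.

Kiekintveld, C., Jain, M., Tsai, J., Pita, J., Ordóñez, F., & Tambe, M. (2009). Computing optimal randomized resource allocations for massive security games. *Proceedings of AAMAS 2009*, 689–696.

Musegaas, M., Schlicher, L., & Blok, H. (2022). Stackelberg production-protection games: Defending crop production against intentional attacks. *European Journal of Operational Research, 297*(1), 102–119.

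Powell, R. (2009). Sequential, nonzero-sum "Blotto": Allocating defensive resources prior to attack. *Games and Economic Behavior, 67*(2), 611–615.

Schlicher, L., Musegaas, M., & Blok, H. (2020). Finding optimal Stackelberg production strategies: How to produce in times of war? arXiv:2007.08447.

## Appendix

**Proof of Lemma 1.** We have $0\le y^*_i\le a_i$ and $\sum_{i\in N}y_i^*=D(\lambda)=R_f$, so $y^*\in\mathscr Y$. Since $p_i(1-y_i^*/a_i)=\min\{p_i,\lambda\}$, every $x\in\mathscr X$ satisfies
$$\mathscr P(x,y^*)=\sum_{i\in N}\min\{p_i,\lambda\}\,x_i\le\lambda R_l .$$
On $S^*$ the minimum equals $\lambda$, which gives the claim about equality. $\square$

**Proof of Lemma 2.** By Definition 1, $p_ix_i^*=c\,a_i$ on $S^*$ with $c>0$, and $x_i^*=0$ elsewhere. Every $y\in\mathscr Y$ satisfies $\sum_{i\in S^*}y_i\le R_f=\sum_{i\in S^*}y_i^*$. Hence
$$\mathscr P(x^*,y)=c\sum_{i\in S^*}(a_i-y_i)\ \ge\ c\sum_{i\in S^*}(a_i-y^*_i)=\mathscr P(x^*,y^*)=\lambda R_l,$$
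where the last step is the equality case of Lemma 1. $\square$

**Proof of Theorem 1.** By Lemmas 1 and 2, every $x\in\mathscr X$ satisfies
$$\mathscr P(x)\le\mathscr P(x,y^*)\le\lambda R_l\le\mathscr P(x^*).$$
So the seried-balanced strategy $x^*$ is optimal, and taking $x=x^*$ gives $\mathscr P(x^*)=\lambda R_l$.

When the algorithm tests facility $i\le n$, we have
$$A-p_iB=\sum_{j<i}a_j\Big(1-\frac{p_i}{p_j}\Big)=D(p_i),$$
because $p_j\ge p_i$ for $j<i$ and $p_j\le p_i$ for $j\ge i$. As $p_i>0$ and $B>0$, it follows from (1) that
$$p_i>\max\Big\{\frac{A-R_f}{B},\,0\Big\}\iff D(p_i)<R_f\iff i\in S^*.$$
The loop therefore ends with $\{1,\dots,i-1\}=S^*$, and step 3 returns $x^*$. The algorithm uses a constant number of arithmetic operations and comparisons per facility, so it runs in linear time. $\square$
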